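\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Information Bounds\\ on Minimum Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Xu and Raginsky that the minimum excess risk (MER) in Bayesian learning is controlled by a conditional mutual information, and therefore decays like $d/n$ or $\sqrt{d/n}$ with $n$ samples from a smooth $d$-dimensional model. The bounds for general losses and for realizable models are two substitutions into the inequality $\log t\le t-1$. The rate, originally deduced from the Clarke--Barron expansion, follows from two observations. Telling the learner which of finitely many small cells contains the parameter is worth a finite total amount of information; and inside a small cell, a sample mean is a nearly optimal estimator. This gives the constant $d/2$ without Laplace approximation or posterior consistency. Identifiability and the existence of a prior density are no longer needed, and the constant for realizable models becomes the best possible.
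\end{abstract}

\section{Introduction}

In Bayesian learning, a parameter $W$ is drawn from a prior and then generates the data $Z^n$ and a test pair $(X,Y)$. A learner predicts $Y$ from $(X,Z^n)$, while an oracle predicts it from $(X,W)$. Xu and Raginsky \cite{XR} named the difference between their optimal risks the \emph{minimum excess risk} (MER). Their principal result, which is spread over several theorems in \cite[Section~3]{XR}, has two halves. First, for a broad class of losses the MER is bounded by a function of $I(W;Y|X,Z^n)$. Second, this information is $O(d/2n)$ in a smooth $d$-dimensional model. In this paper we prove both halves using only calculus and textbook facts from probability and information theory. The separate method of \cite[Section~4]{XR}, based on parameter estimation error, is not revisited.

\subsection{Overview of the presentation}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:bounds} treats the log loss, the quadratic loss, general losses and realizable models, in that order. The results correspond to those of \cite{XR} as follows.

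\begin{center}
\begin{tabular}{llll}
\hline
Bound & In \cite{XR} & Here & Change in the statement\\
\hline
Log loss, finite $n$ & Theorem 2 & Theorem \ref{th:finite} & none\\
Log loss, rate $d/2n$ & Theorem 3 & Theorem \ref{th:rate} & no identifiability or prior density\\
Quadratic loss & Theorem 4 & Theorem \ref{th:quad} & none\\
General loss & Theorem 6 & Theorem \ref{th:general} & no convexity assumption\\
Realizable model & Theorem 7 & Theorem \ref{th:real} & $b$ in place of $b/\log 2$\\
VC dimension & Corollary 5 & Theorem \ref{th:vc} & valid for every $n$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:discussion} compares the proofs. The appendix lists the smoothness conditions and justifies two differentiations under the integral sign.

\subsection{Relation to existing works}

\subsubsection{Rate of convergence}
The rate in \cite{XR} rests on the expansion of $I(W;Z^n)$ due to Clarke and Barron \cite{CB90,CB94}, which is proved by a Laplace approximation of the Bayes mixture. A lemma of Haussler and Opper \cite{HO} then converts this accumulated quantity into an instantaneous one, provided that $\lim_n nI(W;Z|Z^n)$ exists. The later papers \cite{HMKB,HMK} also rely on the expansion. Alternatively, the predictive risk can be expanded directly by higher-order likelihood asymptotics \cite{Hartigan,Aslan}.

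We use neither kind of expansion. Our ingredients are classical: the monotonicity of the Bayes risk \cite{Barron}, the finite total cost of learning a discrete label \cite{Solomonoff}, and estimation through the score at a nearby point, as in Le Cam's one-step method \cite{LY}. We have not seen them combined as in the proof of Theorem~\ref{th:rate}.

\subsubsection{Change of measure}
The comparison of the oracle with a posterior sample is taken from \cite{XR}; it also appears in the analysis of Thompson sampling \cite{RVR}. For general losses, \cite{XR} applies a transportation inequality conditionally on the data and then averages. Variants and extensions are given in \cite{HMKB,GLW,OAL}. For realizable models, \cite{XR} and \cite{HMKB} use a separate symmetrization argument adapted from \cite{SZ}.

We obtain both bounds from Lemma~\ref{lm:gibbs}, which is Gibbs' inequality in the form used in \cite{NWJ}. Changing measure once on the joint space is familiar from generalization bounds \cite{HD}, and the realizable case is close to the generalized Fano inequalities in \cite{CGZ}.

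\subsubsection{VC dimension}
The error bound $d/(n+1)$ for a class of VC dimension $d$ is due to Haussler, Littlestone and Warmuth \cite{HLW}; see \cite{HKS,Haussler} for Bayesian and weighted forms. Our Lemma~\ref{lm:edges} is their induction carried out with weights, which makes it unnecessary to orient the one-inclusion graph.

\subsection{A note on notation}
Spaces are standard Borel, maps are measurable, and logarithms are natural. We write $P_w$ for the law of one sample given $W=w$, and $\E_w$ for expectation given $W=w$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

\section{Model and definitions}\label{sec:model}

\subsection{Bayes risk and minimum excess risk}
Let $W$ be a random element of $\mathsf W$. Given $W$, let the pairs $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d.\ with law $P_W$. The test pair is $Z=(X,Y):=Z_{n+1}$, and the learner observes
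\[
S:=(X,Z^n).
\]
For a loss $\ell:\mathsf Y\times\mathsf A\to\R$, the \emph{Bayes risk} $R_\ell(Y|V)$ is the infimum of the expected loss over actions chosen as functions of $V$. As usual, it is computed by minimizing for each value of $V$:
\begin{align}\label{eq:risk}
R_\ell(Y|V)=\E\Big[\inf_{a\in\mathsf A}\E[\ell(Y,a)|V]\Big].
\end{align}

\begin{definition}[\cite{XR}]
When $R_\ell(Y|X,W)$ is finite, the minimum excess risk is
\[
\MER_\ell:=R_\ell(Y|S)-R_\ell(Y|X,W).
\]
\end{definition}

\subsection{Two properties of mutual information}
Let $W,Y,U,V$ be arbitrary for the moment. For any distribution $Q_U$ depending on $U$, splitting the logarithm gives $\E\KL(P_{Y|W,U}\|Q_U)=I(W;Y|U)+\E\KL(P_{Y|U}\|Q_U)$. Hence
\begin{align}\label{eq:min}
I(W;Y|U)=\min_Q\,\E\KL(P_{Y|W,U}\|Q_U).
\end{align}
Next, if $V$ and $Y$ are independent given $(W,U)$, the chain rule gives
\begin{align}\label{eq:mono}
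I(W;Y|U,V)\le I(W,V;Y|U)=I(W;Y|U).
\end{align}

\section{Upper bounds via conditional mutual information}\label{sec:bounds}

\subsection{Logarithmic loss}\label{sec:log}
Here an action is a density $q$, and $\ell(y,q)=-\log q(y)$. A rule $Q_S$ has excess risk $\E\KL(P_{Y|X,W}\|Q_S)$. Since $P_{Y|X,W}=P_{Y|W,S}$, \eqref{eq:min} shows that
\[
\MER_{\log}=I(W;Y|S).
\]

\begin{theorem}\label{th:finite}
For every $n\ge1$, $\;I(W;Y|S)\le\frac1n I(W;Y^n|X^n)$.
\end{theorem}
\begin{proof}
We have
\[
I(W;Y^n|X^n)=\sum_{i=1}^n I(W;Y_i|X^n,Y^{i-1})
\ge\sum_{i=1}^n I\big(W;Y_i\,\big|\,X_i,(Z_j)_{j\le n+1,\,j\ne i}\big)=nI(W;Y|S),
\]
where the three steps use the chain rule, \eqref{eq:mono}, and the symmetry of the samples.
\end{proof}

We turn to the rate. Let $\mathsf W\subset\R^d$, and let $P_w$ have density $p_w$, score $s_w=\nabla_w\log p_w$, and Fisher information $J(w)=\E_w[s_ws_w^\top]$. Call the model \emph{smooth} if it satisfies the first two of the four regularity conditions of \cite{XR}; these are recalled in Appendix~\ref{app:conditions}. We use only the following consequences at each interior point $v$, which are verified in Appendix~\ref{app:calculus}.
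\begin{itemize}
\item[(a)] $J(v)$ is positive definite, and for each $\rho>1$ we have $\KL(P_w\|P_u)\le\frac{\rho^2}{2}(w-u)^\top J(v)(w-u)$ for all $w,u$ close enough to $v$.
\item[(b)] For each bounded statistic $T$, the map $w\mapsto\E_w[T]$ is continuously differentiable near $v$, with derivative $\E_w[Ts_w^\top]$.
\end{itemize}
On a small enough set of parameters, the desired risk is achieved at every sample size by matching a mean.

\begin{lemma}\label{lm:local}
Let the model be smooth and let $c>d$. Each interior point $v$ has a neighborhood $U$ and estimators $\widehat w_k=\widehat w_k(Z^k)$ such that
\[
\E_w\KL(P_w\|P_{\widehat w_k})\le\frac{c}{2k}\qquad\text{for all $w\in U$ and $k\ge1$.}
\]
\end{lemma}
\begin{proof}
Change coordinates linearly so that $J(v)=\mathbf I_d$, and choose $1<\rho<\kappa$ with $\kappa^2d<c$. Put
\[
T=\kappa\, s_v\I\{\|s_v\|\le L\},\qquad \mu(w)=\E_w[T].
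\]
Then $\E_v\|T\|^2\le\kappa^2d<c$. By (b), $\mu'(v)\to\kappa\mathbf I_d$ as $L\to\infty$, so we may fix $L$ with $\|\mu'(v)-\kappa\mathbf I_d\|<\kappa-\rho$. This inequality persists on a small ball around $v$, where it gives $\|\mu(w)-\mu(u)\|\ge\rho\|w-u\|$. After shrinking the ball, (a) and (b) yield, for all $w,u$ in it,
\begin{align}\label{eq:local}
\KL(P_w\|P_u)\le\tfrac12\|\mu(w)-\mu(u)\|^2,\qquad \E_w\|T\|^2\le c .
\end{align}
By the inverse function theorem, $\mu$ maps some neighborhood $U$ of $v$ within this ball homeomorphically onto a closed ball $B$. Let $\overline T=\frac1k\sum_{i\le k}T(Z_i)$, and let $\widehat w_k\in U$ be such that $\mu(\widehat w_k)$ is the point of $B$ nearest to $\overline T$. For $w\in U$,
\[
\E_w\KL(P_w\|P_{\widehat w_k})\le\tfrac12\E_w\|\mu(w)-\mu(\widehat w_k)\|^2
\le\tfrac12\E_w\|\mu(w)-\overline T\|^2\le\frac{c}{2k},
\]
where the outer steps use \eqref{eq:local}, and the middle one holds because projection onto $B$ does not increase the distance to $\mu(w)\in B$.
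\end{proof}

The learner does not know which neighborhood to use. The next proof avoids estimating it: we reveal it, and let the chain rule account for the cost.

\begin{theorem}\label{th:rate}
If the model is smooth and the prior is supported on a compact subset of the interior of $\mathsf W$, then
\[
\limsup_{n\to\infty}\; n\,\MER_{\log}\le\frac d2 .
\]
\end{theorem}
\begin{proof}
Put $\beta_k=I(W;Z_{k+1}|Z^k)$. This sequence is nonincreasing by \eqref{eq:mono}, and $\MER_{\log}\le\beta_n$ by the chain rule. Fix $c>d$, and cover the support of the prior by finitely many neighborhoods $U_1,\dots,U_N$ from Lemma~\ref{lm:local}. Let $M$ be the least $j$ with $W\in U_j$, and put $\eps_k=I(M;Z_{k+1}|Z^k)$. Then
\begin{align}\label{eq:split}
\beta_k=\eps_k+I(W;Z_{k+1}|Z^k,M)\le\eps_k+\frac{c}{2k},
\end{align}
where the equality holds because $M$ is a function of $W$, and the inequality is \eqref{eq:min} with the predictor $P_{\widehat w_k}$ belonging to $U_M$. By the chain rule, $\sum_k\eps_k\le H(M)\le\log N$.

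Fix $\theta\in(0,1)$ and average \eqref{eq:split} over the integers $k\in[\theta n,n]$. There are at least $(1-\theta)n$ of them, and $\beta_n\le\beta_k$ for each, so
\[
n\beta_n\le\frac{1}{1-\theta}\sum_{k\ge\theta n}\eps_k+\frac{c}{2\theta}.
\]
The sum is the tail of a convergent series. Let $n\to\infty$, then $\theta\uparrow1$ and $c\downarrow d$.
\end{proof}

\subsection{Quadratic loss}
For $\ell(y,a)=\|y-a\|^2$, \cite{XR} invokes an inequality from \cite{WV}. For completeness we include the standard derivation.

\begin{theorem}\label{th:quad}
If $\|Y\|\le b$, then $\MER_2\le2b^2I(W;Y|S)$.
\end{theorem}
\begin{proof}
We have
\[
\MER_2=\E\big\|\E[Y|W,S]-\E[Y|S]\big\|^2
\le4b^2\,\E\big[d_{\rm TV}^2(P_{Y|W,S},P_{Y|S})\big]\le2b^2I(W;Y|S),
\]
where we used orthogonality, the bound on $Y$, and Pinsker's inequality $2d_{\rm TV}^2\le\KL$.
\end{proof}

\subsection{General loss functions}
Let $\Psi^*$ be a rule attaining $R_\ell(Y|X,W)$. Given $S$, draw $W'$ from $P_{W|S}$ independently of $(W,Y)$, and put
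\[
A=\Psi^*(X,W),\qquad A'=\Psi^*(X,W'),\qquad m(S)=\E[\ell(Y,A')|S].
\]
Given $S$, the action $A'$ is independent of $Y$, so $m(S)$ is an average of the numbers $\E[\ell(Y,a)|S]$. An infimum is at most an average, so \eqref{eq:risk} gives
\begin{align}\label{eq:average}
\MER_\ell\le\E[m(S)-\ell(Y,A)].
\end{align}
The following inequality serves both this subsection and the next.

\begin{lemma}\label{lm:gibbs}
If $I(A;Y|S)$ is finite, then for every $f\ge0$ with $\E f(S,A',Y)<\infty$,
\[
\E\log f(S,A,Y)\le I(A;Y|S)+\E f(S,A',Y)-1 .
\]
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the laws of $(S,A,Y)$ and $(S,A',Y)$. Since $Q=P_SP_{A|S}P_{Y|S}$, by definition $I(A;Y|S)=\E_P\log r$ with $r={\rm d}P/{\rm d}Q$. Integrate $\log f\le\log r+f/r-1$ under $P$, and use $\E_P[f/r]=\E_Q[f\I\{r>0\}]\le\E_Qf$.
\end{proof}

\begin{theorem}\label{th:general}
Let $\lambda_0\in(0,\infty]$ and $\varphi:[0,\lambda_0)\to\R$ satisfy
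\begin{align}\label{eq:cgf}
\log\E\big[e^{\lambda(m(s)-\ell(Y,A'))}\,\big|\,S=s\big]\le\varphi(\lambda)
\qquad\text{for all $s$ and $0\le\lambda<\lambda_0$.}
\end{align}
Put $\varphi^*(\gamma)=\sup_{0\le\lambda<\lambda_0}\{\lambda\gamma-\varphi(\lambda)\}$ and $\varphi^{*-1}(u)=\sup\{\gamma\in\R:\varphi^*(\gamma)\le u\}$. Then
\[
\MER_\ell\le\varphi^{*-1}\big(I(A;Y|S)\big).
\]
If $\varphi(0)=\varphi'(0)=0$, then $\varphi^{*-1}(u)\to0$ as $u\downarrow0$.
\end{theorem}
\begin{proof}
We may assume that $I(A;Y|S)<\infty$. Take $f(s,a,y)=e^{\lambda(m(s)-\ell(y,a))-\varphi(\lambda)}$, so that $\E f(S,A',Y)\le1$ by \eqref{eq:cgf}. Then \eqref{eq:average} and Lemma~\ref{lm:gibbs} give
\[
\lambda\,\MER_\ell-\varphi(\lambda)\le\E\log f(S,A,Y)\le I(A;Y|S).
\]
Thus $\varphi^*(\MER_\ell)\le I(A;Y|S)$, which proves the bound.

For the last claim, \eqref{eq:cgf} forces $\varphi\ge0$. The definitions therefore give $0\le\varphi^{*-1}(u)\le(u+\varphi(\lambda))/\lambda$ for $u\ge0$ and $0<\lambda<\lambda_0$. Let $u\downarrow0$, then $\lambda\downarrow0$.
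\end{proof}

Since $A$ is a function of $(W,S)$, we have $I(A;Y|S)\le I(W;Y|S)$, and the bounds of Section~\ref{sec:log} apply. For example, a loss with values in $[0,b]$ satisfies \eqref{eq:cgf} with $\varphi(\lambda)=b^2\lambda^2/8$ by Hoeffding's lemma, so $\MER_\ell\le b\sqrt{I(W;Y|S)/2}$. Under the assumptions of Theorem~\ref{th:rate}, this and Theorem~\ref{th:quad} give, respectively,
\[
\MER_\ell\le(1+o(1))\,\frac b2\sqrt{\frac dn},\qquad
\MER_2\le(1+o(1))\,\frac{b^2d}{n}.
\]

\subsection{Realizable models and VC dimension}
When the oracle suffers no loss, a linear choice of $f$ removes the square root.

\begin{theorem}\label{th:real}
If $\ell$ takes values in $[0,b]$ and $\ell(Y,g(X,W))=0$ almost surely for some $g$, then
\[
\MER_\ell\le b\,I(g(X,W);Y|S).
\]
\end{theorem}
\begin{proof}
We may take $\Psi^*=g$ and assume that $I(A;Y|S)<\infty$. Lemma~\ref{lm:gibbs} with $f=1-\ell(y,a)/b$ reads $0\le I(A;Y|S)-\E[\ell(Y,A')]/b$. By \eqref{eq:average}, $\MER_\ell\le\E[\ell(Y,A')]$.
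\end{proof}

The factor $b$ cannot be lowered. Take $n=0$ and $X$ constant. Let $W$ be uniform on $N$ points, let $Y$ be uniform on the other $N-1$ points, and put $\ell(y,a)=b\I\{y=a\}$ and $g(x,w)=w$. Then $\MER_\ell=b/N$, while $I(W;Y)=\log\frac N{N-1}\sim1/N$.

The bound in terms of VC dimension is most easily obtained by counting. For $p:\{0,1\}^k\to[0,\infty)$, write
\[
|p|=\sum_u p(u),\qquad e(p)=\sum_{\{u,v\}}\min\{p(u),p(v)\},
\]
where the second sum runs over the edges of the cube. A subset of the cube \emph{shatters} a set of coordinates if it realizes every pattern on them. Its VC dimension is the largest size of such a set.

\begin{lemma}\label{lm:edges}
If the support of $p$ has VC dimension at most $d$, then $e(p)\le d|p|$.
\end{lemma}
\begin{proof}
We use induction on $k$; the cases $k=0$ and $p=0$ are trivial. Let $p_0,p_1$ be obtained by fixing the last coordinate, and put $p_+=\max\{p_0,p_1\}$ and $p_-=\min\{p_0,p_1\}$. The support of $p_+$ has VC dimension at most $d$. That of $p_-$ is empty or has VC dimension at most $d-1$, because any set it shatters, together with the last coordinate, is shattered by the support of $p$.

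On each edge, the smaller of the contributions to $e(p_0)$ and $e(p_1)$ equals the contribution to $e(p_-)$, and the larger is at most the contribution to $e(p_+)$. Hence
\[
e(p)=e(p_0)+e(p_1)+|p_-|\le e(p_+)+e(p_-)+|p_-|\le d|p_+|+d|p_-|=d|p|. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:vc}
Suppose that $Y=g(X,W)\in\{0,1\}$ and that the class $\{g(\cdot,w):w\in\mathsf W\}$ has VC dimension $d$. Then for every loss with values in $[0,b]$ and every $n$,
\[
\MER_\ell\le\frac{bd}{n+1}.
\]
\end{theorem}
\begin{proof}
Let $R_{01}$ be the least probability of error in guessing $Y$ from $S$. The learner can act as though its best guess were correct, so $\MER_\ell\le bR_{01}$.

Let $p$ be the conditional law of $Y^{n+1}$ given $X^{n+1}$. Almost surely its support has VC dimension at most $d$. The edges in direction $i$ contribute to $e(p)$ the least conditional probability of error in guessing $Y_i$ from the other labels. By symmetry and Lemma~\ref{lm:edges}, $(n+1)R_{01}=\E[e(p)]\le d$.
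\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison of the proofs}
The largest saving is in the rate. The Clarke--Barron theorem and the Haussler--Opper lemma are replaced by the variance of a sample mean and the decomposition \eqref{eq:split}. The posterior is never examined, which is why the prior needs no density. The label $M$ is never estimated, which is why the model need not be identifiable. We obtain the upper bound asserted in \cite[Theorem~3]{XR}, but not the full expansion of $I(W;Z^n)$; under our assumptions that expansion can fail, as a point-mass prior shows.

For realizable models, one substitution replaces the supersample, the two random selectors and the limiting argument of \cite{XR}. For general losses the gain is more modest, since the principle is still a change of measure. Applying it once, with $\lambda$ fixed, removes the conditional transportation inequality, the concavity of $\varphi^{*-1}$ and the subsequent use of Jensen's inequality.

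\subsection{Accumulated vs.\ instantaneous risk}\label{sec:accumulated}
One may prefer to assume an expansion $I(W;Z^n)=\frac d2\log n+C+o(1)$ in place of smoothness. Monotonicity then gives the conclusion of Theorem~\ref{th:rate} directly. With $j=\lfloor\theta n\rfloor$,
\[
n\beta_n\le\frac{n}{n-j}\big(I(W;Z^n)-I(W;Z^j)\big)\longrightarrow\frac d2\cdot\frac{\log(1/\theta)}{1-\theta},
\]
and we let $\theta\uparrow1$. The existence of $\lim_n n\beta_n$ need not be assumed.

For VC classes, the existence of the corresponding limit is a real restriction. The argument of \cite{XR} passes from $H(Y^n|X^n)=O(d\log n)$ to $H(Y|S)=O(d/n)$, and without that restriction the latter bound can fail.

To see this, take disjoint sets $B_k$ of size $N_k=2^{4^k}$, $k\ge1$, and let $\pi$ spread mass $2^{-k}$ uniformly on $B_k$. Let $W,X_1,X_2,\dots$ be i.i.d.\ with law $\pi$, and put $g(x,w)=\I\{x=w\}$, so that $d=1$. For $n=2^kN_k$, the event $X=W\in B_k\setminus\{X_1,\dots,X_n\}$ has probability
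\[
2^{-k}n^{-1}(1-1/n)^n\ge2^{-k-2}/n .
\]
On this event the posterior is $\pi$ conditioned on the points outside $\{X_1,\dots,X_n\}$. These points include at least half of $B_{k+1}$, so the predictive probability of the true label is at most $2^{k+2}/n=4/N_k$. Therefore
\[
nH(Y|S)\ge2^{-k-2}\log(N_k/4)\longrightarrow\infty .
\]
Thus the $O(d/n)$ bound for the log loss in the last sentence of \cite[Theorem~5]{XR} needs the proviso, made in its proof, that the limits exist. Theorem~\ref{th:vc} shows that for bounded losses no proviso is needed.

\appendix
\section{Smooth models}

\subsection{Regularity conditions}\label{app:conditions}
We call the model smooth if the following hold on the interior of $\mathsf W$.
\begin{enumerate}
\item For almost every $z$, the map $w\mapsto p_w(z)$ is of class $C^2$. Near each point there are $\delta,\zeta>0$ such that, for all $i,j$,
\[
\E_w\Big[\sup_{\|u-w\|\le\delta}|\partial_i\partial_j\log p_u(Z)|\Big]
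\qquad\text{and}\qquad
\E_w\big[|\partial_j\log p_w(Z)|^{2+\zeta}\big]
\]
are finite and continuous functions of $w$.
\item The matrix $J(w)$ is positive definite and equals the Hessian of $u\mapsto\KL(P_w\|P_u)$ at $u=w$.
\end{enumerate}
These are conditions 1 and 2 of \cite[Appendix~A.1]{XR}, which come from \cite{CB94}. The radius is written there as $\delta(w)$. The proof below also works for any positive continuous $\delta(w)$, and Section~\ref{sec:accumulated} covers every other set of conditions under which the Clarke--Barron expansion holds.

\subsection{Proof of properties (a) and (b)}\label{app:calculus}
Finiteness in condition 1 presupposes that, $P_w$-almost surely, $p_u(Z)>0$ on the whole ball $\|u-w\|\le\delta$. So the laws with parameter near $v$ are mutually absolutely continuous, and after discarding a null set their densities are positive. Limits below are taken along sequences, and integrals are with respect to the dominating measure.

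\emph{Property (a).} By dominated convergence, the function $u\mapsto\KL(P_w\|P_u)$ has Hessian $G(w,u)=-\int p_w\nabla^2\log p_u$ for $\|u-w\|<\delta$. It attains its minimum $0$ at $u=w$, and $G(v,v)=J(v)$. By Taylor's theorem it suffices to show that $G$ is continuous at $(v,v)$.

Fix $i,j$ and put $h_w=p_w\sup_{\|u-w\|\le\delta}|\partial_i\partial_j\log p_u|$. As $w\to v$ we have $\liminf h_w\ge h_v$ pointwise, so $\int(h_v-h_w)_+\to0$ by dominated convergence. Condition 1 gives $\int h_w\to\int h_v$, hence $h_w\to h_v$ in $L^1$. As $(w,u)\to(v,v)$, the functions $p_w\,\partial_i\partial_j\log p_u$ converge pointwise and are bounded in absolute value by $h_w$. Their integrals therefore converge by Vitali's theorem.

\emph{Property (b).} For every measurable set $F$, the Cauchy--Schwarz inequality gives
\[
\int_F\|\nabla p_w\|\le\sqrt{P_w(F)\,\E_w\|s_w\|^2}.
\]
The second moment is locally bounded by condition 1, and $w\mapsto p_w$ is continuous in $L^1$ by Scheff\'e's lemma. Vitali's theorem then shows that $w\mapsto\nabla p_w$, which is pointwise continuous, is continuous in $L^1$. Integrating the identity $p_u-p_w=\int_0^1\nabla p_{w+t(u-w)}^\top(u-w)\,{\rm d}t$ against the bounded function $T$ gives (b). \qed

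\end{document}
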